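# When Does the X-Terminal Tree Stop? Weak Causes, Noise Covariates and Slow Points

Claude

*Autonomous unpublished manuscript*

**Abstract:** The X-terminal tree searches for Simpson's paradox by splitting on potential confounders until the cause X gives the best split. We ask when this happens if the potential confounders are independent continuous noise. We consider CART splitting, a binary cause and a sub-Gaussian outcome. With one covariate and a cause independent of the outcome, the expected number of terminal nodes lies between $n^{\alpha}$ and $n^{1-\alpha}$ for some $\alpha>0$ and all large $n$. Yet a typical record ends in a node holding a positive fraction of the $n$ records. With any fixed number of covariates, the tree finds the cause in a node of $n-o(n)$ records, with probability tending to one, exactly when $\sqrt n\,|\mathrm{Corr}(X,Y)|\to\infty$. The advantage that continuous covariates have in the competition for splits therefore costs nothing in rate. We also treat a growing number of covariates. The proofs connect greedy trees to the slow points of random walks.

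## 1. Simpson's Paradox and the decision to stop

An analyst who suspects that an aggregate effect is reversed within subgroups must decide how finely to divide the data. Shmueli and Yahav (2014) proposed letting a tree decide. Their *X-terminal tree* is grown on the cause $X$ and the potential confounders $\underline Z$, and a branch ends as soon as it splits on $X$. The terminal nodes are then inspected for reversals. The authors note that this tree is smaller than the full tree. Two questions remain: *how much smaller is it, and how much of the sample is left when it stops?*

There is reason to fear the answers. A binary cause offers one split, whereas a continuous covariate offers $n-1$. On pure noise, the best of these has a standardized score of about $\sqrt{2\log\log n}$ (Darling and Erdős (1956); Csörgő and Horváth (1997)). A cause with a smaller score loses at the root. One might expect it to keep losing until the sample is in fragments.

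The literature has mostly examined this competition one node at a time. Miller and Siegmund (1982) calibrate the best cut after trimming the ends of the range, and Hothorn et al. (2006) remove the bias toward variables with many splits. Breiman et al. (1984) showed that the best cut on noise lies near an end of the range. Cattaneo, Klusowski and Tian (2022) and Cattaneo, Klusowski and Yu (2025) quantify this *end-cut preference* and derive lower bounds on uniform estimation error. Xu, Cai and Tan (2026) extend it to nodes with a weak signal. Teng and Lin (2026) propose a different tree for Simpson's paradox. Closest in spirit to this paper, Ishwaran (2015) argued that end cuts help, because they preserve sample size and let the tree recover from a bad split. We know of no earlier result on the size of the X-terminal tree, or on the signal it needs in order to recover.

Our approach follows the whole sequence of cuts. Brownian motion has exceptional *slow points* $t$, at which $|B_{t+h}-B_t|\le c\sqrt{|h|}$ for all small $h$ (Kahane (1974)). One-sided slow points exist exactly when $c>1$ (Davis (1983); Greenwood and Perkins (1983); Bass and Burdzy (1996)). Their discrete analogues stop a sequence of end cuts from eating through a node. The critical constant 1 also turns out to be just what is needed to bound the size of the tree from below.

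Section 2 defines the tree and gives a floor on the evidence needed to stop. Section 3 bounds the size of the tree for a single covariate. Section 4 finds the detection threshold for multiple covariates, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. X-Terminal Trees with Noise Covariates

### 2.1. The Data

We observe $n$ independent, identically distributed records $(X_i,Y_i,\underline Z_i)$. Throughout the paper we assume:

1. $X$ is binary, with $P(X=1)=\pi$ for a fixed $\pi\in(0,1)$.
2. $EY=0$, $\mathrm{Var}\,Y=1$, and $Ee^{\lambda Y}\le e^{\sigma^2\lambda^2/2}$ for all $\lambda$, with $\sigma$ fixed.
3. $\underline Z$ is uniform on $[0,1]^d$ and independent of $(X,Y)$.

The second condition covers standardized binary and normal outcomes. Since trees use only ranks, the third covers any independent continuous noise covariates. Except in Section 4, $d$ and the law of $(X,Y)$ do not depend on $n$.

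### 2.2. The Tree

For a set $A$ of records, write $S(A)=\sum_{i\in A}Y_i$ and $z(A)=S(A)/\sqrt{|A|}$. The *score* of a split of $A$ into nonempty parts $A_1,A_2$ is

$$T=\frac{\big|S(A_1)-|A_1|\bar Y_A\big|}{\sqrt{|A_1||A_2|/|A|}},\qquad\text{so that}\qquad T^2=z(A_1)^2+z(A_2)^2-z(A)^2. \tag{1}$$

Thus $T$ is a two-sample $z$-statistic, and $T^2$ is the decrease in squared error. For a binary outcome, $T^2$ is proportional to the decrease in Gini impurity.

With $U(A)=\sum_{i\in A}(X_i-\pi)Y_i$, the score of the split on $X$ is

$$T_X(A)=\frac{|U(A)-(\bar X_A-\pi)S(A)|}{\sqrt{|A|\bar X_A(1-\bar X_A)}}. \tag{2}$$

If $X$ is constant on $A$, the numerator vanishes and we set $T_X(A)=0$. A *cut* is a split of the form $Z_j\le t$ versus $Z_j>t$. Let $M(A)$ be the largest score of a cut of $A$, with $M(A)=0$ for a single record.

**Definition 1:** In the X-terminal tree, a node $A$ is *terminal* if $T_X(A)\ge M(A)$. Otherwise it is divided by its best cut, with ties resolved by a fixed rule that ignores $X$. We write $N$ for the number of terminal nodes.

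Every node is a *box*, meaning the set of records whose covariates lie in an axis-parallel rectangle.

### 2.3. A Floor on the Evidence

The tree has no explicit significance threshold, but it has an implicit one.

**Theorem 1:** For every $c<1$ there is $\beta>0$ such that, with probability tending to one, every box $A$ with at least $n^{1-\beta}$ records has $M(A)>c$.

Hence, asymptotically, a large node can be terminal only if the effect of $X$ in it is at least one standard error.

## 3. The Size of the Tree: Single Covariate Case

We first consider data in which there is nothing to find. A full tree on a continuous outcome then has $n$ leaves.

**Theorem 2:** Let $d=1$ and let $X$ be independent of $Y$. There are constants $\alpha>0$ and $C$, depending on $\pi$ and the law of $Y$, such that:

1. For all $n$ and all $\delta\in(0,1]$, the expected fraction of records in terminal nodes with fewer than $\delta n$ records is at most $C\delta^\alpha$.
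2. For all large $n$,
$$n^{\alpha}\le EN\le n^{1-\alpha}.$$

The stopping rule therefore saves a power of $n$, and no more than a fractional power. The terminal nodes are very unequal. On average, a bounded number of them hold 99% of the records, while polynomially many share the rest.

**Corollary 1:** Under the conditions of Theorem 2, the score of $X$ in the terminal node of a randomly chosen record is $O_P(1)$ and at least $1-o_P(1)$.

The cause needs a score near $\sqrt{2\log\log n}$ to win at the root. It eventually wins in large nodes with a bounded score.

## 4. Multiple Potential Confounders: Finding a Weak Cause

We now let $d$ and the law of $(X,Y)$ depend on $n$. A cut *divides* a rectangle if the rectangle has points on both sides of it.

**Theorem 3:** There is an absolute constant $C$ such that, for all $n$, $d$ and $c\ge C$, the following holds with probability at least $1-Cdc^{22}e^{-c^2/2}$. There is a rectangle $Q$, omitting at most $2dne^{-5c^2}$ records, such that in every rectangle containing $Q$, every cut that divides $Q$ has score at most $\sigma(c+C)$.

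The probability bound does not involve $n$. Cuts with high scores exist, but any sequence of them leaves $Q$ intact.

Let $\rho=\mathrm{Corr}(X,Y)$ and $\zeta_n=\sqrt n\,|\rho|$.

**Theorem 4:**

1. Suppose that $\zeta_n-\sigma\sqrt{2\log d}\to\infty$. Then there is $k_n=o(n/d^2)$ such that, with probability tending to one, some terminal node omits at most $k_n$ records and shows an effect of $X$ with the sign of $\rho$.
2. Suppose that $d=o(\sqrt n)$ and that $\zeta_n-\sqrt{2\log d}$ is bounded above. Then for every $k_n=o(n/d^2)$, the probability that some terminal node omits at most $k_n$ records has upper limit less than one.

For fixed $d$, the condition $\zeta_n\to\infty$ is thus necessary and sufficient. When $\sigma=1$ and $d=o(\sqrt n)$, the exact condition is $\zeta_n-\sqrt{2\log d}\to\infty$. The case $\sigma=1$ includes a balanced binary outcome, and a normal shift with a balanced cause. The level $\sqrt{2\log d}$ is that of $d$ independent tests, so each continuous covariate counts as a single test.

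### 4.1. Example: A Weak Simpson's Paradox

Add a true binary confounder $W$ with $P(W=1)=1/2$ and $P(X=1\mid W)=1/4+W/2$. Let
$$Y=W-\tau_nX+\varepsilon,$$
where $\varepsilon$ is independent standard normal noise, $\tau_n\to0$ and $\sqrt n\,\tau_n\to\infty$. Keep $d$ fixed. The aggregate effect of $X$ is $1/2-\tau_n$, and its effect in each stratum is $-\tau_n$.

At the root, the scores of $W$ and $X$ are asymptotic to $\sqrt n/2$ and $\sqrt n/4$, while the noise covariates score $O_P(\sqrt{\log n})$. So $W$ is the top split. Theorem 4 applies to each child after standardizing $Y$. With probability tending to one, the tree displays the paradox in two terminal nodes that together hold $n-o(n)$ records. No method can consistently determine the sign of an effect of order $n^{-1/2}$, so this rate is optimal.

## 5. Discussion

In the X-terminal tree, the preference for continuous covariates delays the split on a weak cause but does not prevent it. Stopping is also weak evidence that an effect exists. By Corollary 1, an irrelevant cause ends large branches with bounded scores. A reversal in a terminal node therefore needs its own assessment, as Shmueli and Yahav advise.

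Our results have three limitations. First, they concern impurity-based splitting with independent covariates, and not the variable selection step of conditional-inference trees. Second, Theorem 2 is proved for one covariate, and its lower bound holds in expectation. Third, the constants are far too crude for numerical use. We do not know whether $\log EN/\log n$ converges, or whether greedy trees attain the floor of Theorem 1.

## Appendix: Proofs

When records are numbered by one covariate, their other variables remain independent and identically distributed. An *interval* is a set of consecutive records. Constants $C$ may change from line to line.

Let $F(I)$ be the maximum of $|S(J)|$ over subintervals $J$ of $I$, and define $F_U(I)$ likewise for $U$. Doob's inequalities give

$$EF(I)\le4\sqrt{|I|},\qquad P(F(I)>x)\le2e^{-x^2/(8\sigma^2|I|)}. \tag{3}$$

The first bound also holds for $F_U$ when $X$ and $Y$ are independent.

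Rectangles have VC dimension $2d$. Dudley's bound (Vershynin (2018), Chapter 8) therefore gives, for any set $D$ of records determined by the covariates,

$$E\Big[\max_{\text{boxes }A}|S(D\cap A)|\;\Big|\;\underline Z_1,\dots,\underline Z_n\Big]\le C\sigma\sqrt{d|D|}. \tag{4}$$

The same holds for other centered sub-Gaussian functions of $(X_i,Y_i)$.

For an interval $A=(a,b]$, let $S_s$ be the path of partial sums and $\ell(s)$ its chord over $[a,b]$. By (1),

$$|S_s-\ell(s)|\le M(A)\,w(s),\qquad w(s)=\sqrt{(s-a)(b-s)/(b-a)}, \tag{5}$$

with equality at the best cut.

### A.1. Slow Records

*Proof objective:* we show that some record avoids large fluctuations at all scales at once. This is a counting version of Kahane's dyadic construction of slow points.

**Lemma 1:** Let $q$ be a power of two. Suppose that each dyadic subinterval of $(0,3q]$ of length at most $q$ is *bad* with probability at most $10^{-7}$. Suppose also that these events are independent for any family of disjoint intervals. Then with probability at least $0.9$ there is $u\in(q,2q]$ with the following property. Every interval $I\ni u$ with $|I|\le q$ is covered by at most two dyadic intervals that are not bad and have length less than $2|I|$.

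**Proof of Lemma 1:** The *triple* of a dyadic interval consists of it and its two neighbors of equal length. Any $u$ outside the triples of all bad intervals has the stated property.

If there is no such $u$, the triples of the maximal bad intervals cover $(q,2q]$. The maximal members of these triples inside $(q,2q]$ form a dyadic partition of it, say into $k$ pieces. Assign to each piece a maximal bad interval whose triple contains it as a member. At least $k/3$ distinct intervals are assigned, and they are disjoint.

There are at most $4^k$ partitions into $k$ pieces, and at most $3^k$ assignments for each. The probability is therefore at most $\sum_{k\ge1}(12\cdot10^{-7/3})^k<0.1$. ∎

### A.2. The Floor

*Proof objective:* we show that a large box with no good cut forces a random walk to stay inside a square-root boundary, which is too unlikely to happen anywhere in the sample.

**Proof of Theorem 1:** We may assume $c>0$. Choose $c_1\in(c,1)$, $\gamma\in(c_1^2,1)$ and $\nu>0$ with $\gamma(1+\nu)<1$.

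Let $S_k$ be a random walk with steps distributed as $Y$. On $\{|S_k|\le c_1\sqrt k\}$, the sub-Gaussian tail gives
$$E\big[(\gamma(k+1)-S_{k+1}^2)_+\mid S_k\big]=\gamma k-S_k^2-(1-\gamma)+o(1),$$
uniformly as $k\to\infty$. Since $\nu\gamma<1-\gamma$, the process $k^\nu(\gamma k-S_k^2)$, set to zero from the first time after $k_0$ that $|S_k|>c_1\sqrt k$, is a nonnegative supermartingale for large $k_0$. Hence

$$P\big(|S_k|\le c_1\sqrt k\ \text{ for all }k_0\le k\le k_1\big)\le C(k_0/k_1)^{1+\nu}. \tag{6}$$

Number the records by $Z_1$, and let $Z'$ denote the other coordinates. Two estimates hold with probability tending to one:

- For all intervals $I$ and rectangles $B\subset[0,1]^{d-1}$, the number of $i\in I$ with $Z_i'\in B$ is within $C\sqrt{|I|\log n}$ of $|I|\,\mathrm{vol}(B)$. This follows from the VC inequality and a union bound.
- Every box, and every difference of two boxes, has $|z|\le C\sqrt{\log n}$. Given the covariates, there are at most $(n+1)^{4d}$ such sets.

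Take $\beta$ small. Suppose that $A=\{i\in(s,s']:Z'_i\in B\}$ has $|A|\ge n^{1-\beta}$ and $M(A)\le c$. Then $\mathrm{vol}(B)\ge n^{-\beta}/2$. Enlarge $B$ to the smallest rectangle $B'$ on the grid of mesh $1/\lceil n^{2\beta}\rceil$.

For $n^{5\beta}\le h\le n^{1-2\beta}$, let $G$ and $G'$ be the records of $(s,s+h]$ with $Z'$ in $B$ and in $B'$, respectively. The first estimate gives $|G|\ge n^{-\beta}h/4$ and $|G'\setminus G|=O(n^{-\beta}|G|)$. Since $G$ is one side of a cut of $A$, (1) and the second estimate give
$$|S(G')|\le c\sqrt{|G|}+|G||\bar Y_A|+|S(G'\setminus G)|=(c+o(1))\sqrt{|G|}\le c_1\sqrt{|G'|}.$$

As $h$ varies, $|G'|$ takes every integer value between $\lceil n^{5\beta}\rceil$ and $n^{1-3\beta}/5$. For fixed $(s,B')$, given the covariates, $S(G')$ traces a random walk. By (6), the event has probability $O(n^{-(1-8\beta)(1+\nu)})$. There are $O(n^{1+4\beta d})$ pairs $(s,B')$, so the total tends to zero for small $\beta$. ∎

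### A.3. Upper Bound on the Size

*Proof objective:* we construct a local pattern that the tree cannot cut through, whatever the rest of the data. We then show that most records are surrounded by such a pattern at a large scale.

Number the records by $Z$, shifting so that a given record has index 0. Let $r=3q$, with $q$ a power of two. For $k=1,\dots,4$, the *$k$th layers* are $(kr,(k+1)r]$ and $(-(k+1)r,-kr]$. Let $c_0$ be a large absolute constant, and let $K$ be much larger.

**Definition 2:** There is a *trap* at scale $r$ if $F+F_U\le64\sqrt r$ on $(-r,r]$ and the following hold on both sides:

1. On the first layer, $F\le\sqrt r$, and the sum $U$ over the layer is at least $K^3\sqrt r$.
2. On the second layer, $F+F_U\le c_0\sqrt r$. The layer contains a record ($u$ on the left, $v$ on the right) such that every subinterval of length at most $q$ containing it has $|z|\le c_0$. This record lies in the middle third of the layer.
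3. On the third layer, $F\le3K\sqrt r$ and $F_U\le\sqrt r$. The partial sums of $Y$ from the inner end of the layer take a value above $K\sqrt r$ and a value below $-K\sqrt r$.
4. The fourth layer satisfies condition 3 with $K^2$ in place of $K$.

**Lemma 2:** If $K$ is large and there is a trap at scale $r$, then $[u,v]$ lies in a single terminal node.

**Proof of Lemma 2:** Suppose that a node $A=(a,b]\supset[u,v]$ is cut at $t$, with $u\le t<v$. Here $C$ does not depend on $K$.

We have $F\le C\sqrt r$ on $(-3r,3r]$. An interval containing $u$ or $v$ has $|z|\le CK$ if it lies in $(-4r,4r]$, and $|z|\le CK^2$ if it lies in $(-5r,5r]$. For lengths at most $q$ this is condition 2, and for greater lengths it follows from the bounds on $F$. There are three cases.

*Case 1: $A\supset(-4r,4r]$.* We use a convexity argument in the spirit of Fayyad and Irani (1992). By symmetry, assume that $S_t=g(t)$, where $g=\ell+M(A)w$. By (5), $g$ is concave and lies above the path. Each third layer supplies a point $s$ with $S_s>S_t$, one on each side of $t$. Concavity gives $g(t)>S_t$, a contradiction.

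*Case 2: $a>-4r$ and $b\ge5r$, or the mirror image.* The score of the cut at $s$ is
$$\big|z((a,s])-\bar Y_A\sqrt{s-a}\big|\cdot\sqrt{(b-a)/(b-s)}.$$
The right fourth layer supplies a point $s$ with $t<s<b$ for which $|z((a,s])|\ge K^2/4$ and $z((a,s])\bar Y_A\le0$. The first factor is then at least $K^2/4+|\bar Y_A|\sqrt{s-a}$ at $s$, and at most $CK+|\bar Y_A|\sqrt{t-a}$ at $t$. The second factor is increasing. So $s$ is a better cut than $t$, a contradiction.

*Case 3: neither of the above.* Then $A\subset(-5r,5r]$, and by (1) the cut at $t$ has score at most $CK^2$. Since $A$ contains both first layers, $U(A)\ge(2K^3-C)\sqrt r$. Also $|S(A)|\le CK^2\sqrt r$. By (2), $T_X(A)\ge K^3/2$, so $A$ is terminal, a contradiction. ∎

**Proof of Theorem 2, upper bounds:** Fix $K$. Conditions 1–4 hold together with probability at least some $p>0$, for all large $r$. Indeed, the eight layers are independent. Condition 2 follows from Lemma 1 and (3), declaring $J$ bad if $F(J)>(c_0/3)\sqrt{|J|}$. The other conditions follow from Donsker's theorem, because $(S,U)$ rescales to a nondegenerate planar Brownian motion.

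Let $r_j=3\cdot16^j$, let $\mathcal F_j$ be generated by the records in $(-r_j,r_j]$, and put
$$D_j=(F+F_U)((-r_j,r_j])/\sqrt{r_j}.$$
By (3), $ED_j\le12$ and $D_{j+1}\le D_j/4+\xi_j$, where $\xi_j$ is independent of $\mathcal F_j$ and $E\xi_j\le16$. Conditions 1–4 at scale $r_j$ are independent of $\mathcal F_j$ and determined by $\mathcal F_{j+1}$. With $\theta=p/32$,

$$E\big[\mathbf 1\{\text{no trap at }r_j\}(1+\theta D_{j+1})\mid\mathcal F_j\big]\le1-p\mathbf 1\{D_j\le64\}+\theta(D_j/4+16)\le\gamma(1+\theta D_j),$$

where $\gamma=\max\{1-p/2,\ (1+32\theta)/(1+64\theta)\}<1$. So $k$ consecutive large scales have no trap with probability at most $C\gamma^k$.

We may assume $\delta n\ge1$. Consider a record at distance at least $\sqrt\delta\,n$ from both ends of the sample. At least $\frac12\log_{16}(1/\delta)-C$ large scales lie between $\delta n$ and $\sqrt\delta\,n/16$. By Lemma 2, a trap at any of them puts the record in a terminal node with at least $\delta n$ records. The remaining records form a fraction $O(\sqrt\delta)$. This proves part 1, with some $\alpha\le1/2$.

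Let $A(x)$ be the terminal node of record $x$, so that $N=\sum_x1/|A(x)|$. Summing part 1 over dyadic node sizes gives $EN\le Cn^{1-\alpha}$. Decreasing $\alpha$ removes the constant. ∎

**Proof of Corollary 1:** By part 1, the node has at least $\delta n$ records except with probability $C\delta^\alpha$. Over all intervals of that size, $T_X$ is uniformly $O_P(1)$, by (2) and Doob's inequality. The lower bound follows from Theorem 1. ∎

### A.4. Lower Bound on the Size

*Proof objective:* we show that $X$ loses at every large node on the path to a given record with sufficient probability. Theorem 1 alone falls just short of giving any growth of $EN$. Occasional scales with much better cuts supply the gain.

**Proof of Theorem 2, lower bound:**

*Step 1: Brownian estimates.* There is $\kappa\in(0,1)$ such that, for all $R\ge2$ and $|y|\le1/2$,

$$P\big(|B_t|<\sqrt t\text{ on }[1,R],\ |B_R|<\sqrt R/2\ \big|\ B_1=y\big)\ge\kappa/R. \tag{7}$$

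This is the standard eigenfunction estimate for square-root boundaries (Breiman (1967)). The process $e^{-s/2}B_{e^s}$, killed at $\pm1$, has generator $(f''-yf')/2$ and principal eigenfunction $1-y^2$, with eigenvalue $-1$.

Fix a large multiple $L$ of 4 with $\kappa^3L\ge64$. Then fix $K$ so large that, for $|y|\le1/2$,

$$P\big(|B_t|<(K-1)\sqrt t\text{ on }[1,L],\ |B_L|<\sqrt L/2\ \big|\ B_1=y\big)\ge1/4. \tag{8}$$

*Step 2: Open scales.* Fix a record $x$ in the middle third of the sample. For a power $\Lambda$ of $L$, consider the intervals $(x+\Lambda/4,x+\Lambda/2]$ and $[x-\Lambda/2,x-\Lambda/4)$. Call $\Lambda$ *open* if each of them has a subinterval with sum above $K\sqrt{L\Lambda}$ and one with sum below $-K\sqrt{L\Lambda}$. These events are independent for different $\Lambda$. By Donsker's theorem, their probability is bounded below for large $\Lambda$.

Suppose that $\Lambda$ is open, and let $A\ni x$ be an interval with $\Lambda\le|A|\le L\Lambda$. Then $A$ contains one of the two intervals above. By (5), every subinterval $I$ of $A$ satisfies $\big|S(I)-|I|\bar Y_A\big|\le M(A)\sqrt{|A|}$. Choosing the sign of $S(I)$ opposite to that of $\bar Y_A$ gives $M(A)>K$.

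Put $R=L^{k+2}$. Call the *block* of sizes $[R^j,R^{j+1}]$ open if one of $R^jL,\dots,R^jL^k$ is open. Fix $k$ so that large blocks are open with probability at least $2/3$.

*Step 3: Crossing a block.* A path *crosses* a block if its absolute value stays below $c\sqrt t$ and ends below $\sqrt t/2$. In an open block, we relax the boundary to $(K-1)\sqrt t$ on $[\Lambda,L\Lambda]$, for the first open $\Lambda$.

Start Brownian motion with absolute value at most $\sqrt t/2$, and take $c=1$. By (7), (8) and the Markov property, it crosses a closed block with probability at least $\kappa/R$, and an open block with probability at least $\kappa^2L/(4R)$.

After rescaling there are finitely many crossing events. They are open sets of paths, and the starting points form a compact set. We can therefore fix $c<1$ so that three quarters of each bound still holds. Fix $c'\in(c,1)$, and let $\beta<1/2$ be given by Theorem 1 for $c'$.

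*Step 4: The path to $x$.* Use the blocks $j_0\le j<j_1$, where $R^{j_0}$ is the smallest power of $R$ that is at least $n^{1-\beta}$, and $R^{j_1}$ is the largest that is at most $n$. Their number is $J\ge\beta\log_Rn-2$.

Condition on all outcomes and covariates. With probability tending to one, uniformly in $x$:

- The conclusion of Theorem 1 holds for $c'$, and at least $J/2$ blocks are open.
- $\max_i|Y_i|\le\log n$.
- Uniformly over intervals with $|I|\ge\sqrt n$, we have $\sum_{i\in I}Y_i^2=(1+o(1))|I|$ and $|z(I)|\le C\sqrt{\log n}$.

The full tree grown on $Z$ alone is now fixed, and the X-terminal tree is a pruning of it. List the records so that every initial segment is an interval containing $x$, and every node on the path to $x$ is an initial segment. Let $V_m$ be the value of $U/\sqrt{\pi(1-\pi)}$ on the first $m$ records.

The walk $V$ has independent centered steps with variances $Y_i^2$. Lindeberg's invariance principle applies uniformly over the blocks. So for large $n$, the walk crosses each block with at least half the Brownian probability bound.

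Starting with $|V_{R^{j_0}}|<R^{j_0/2}/2$, and respecting the boundary from $R^{j_1}$ to $n$, cost only constant factors. The probability of respecting all boundaries is therefore at least a constant times

$$\Big(\frac{\kappa}{2R}\Big)^J\Big(\frac{\kappa L}{4}\Big)^{J/2}\ge2^JR^{-J}.$$

Except with probability at most $2n^2e^{-2n^{1/10}}$, which is negligible in comparison, every interval with $|A|\ge\sqrt n$ has $|\bar X_A-\pi|\le n^{-1/5}$. Then (2) gives $T_X(A)\le c+o(1)<M(A)$ at every node on the path with $|A|\ge R^{j_0}$, outside the relaxed ranges. Inside them it gives $T_X(A)\le K-1+o(1)<M(A)$. Hence $|A(x)|<R^{j_0}$.

It follows that $E[1/|A(x)|]$ is at least a constant times $2^JR^{-j_1}\ge2^J/n$. Summing over the middle third shows that $EN$ is at least a constant times $2^J$, which is a positive power of $n$. ∎

### A.5. The Intact Rectangle

*Proof objective:* we place each face of $Q$ at a slow record. This controls the short sides of cuts. The long sides can be approximated by a list of intervals whose size does not depend on $n$.

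**Proof of Theorem 3:** Rescale $Y$ so that $\sigma=1$. Its variance is then at most one, so (3) still holds. We may assume $d\le e^{c^2/2}$, since otherwise the claim is empty. Put $\eta=e^{-4c^2}$ and $m=ne^{-5c^2}$.

If $m\ge6c^2$, let $q$ be the largest power of two not exceeding $m/(6c^2)$. Otherwise let $q=1$ and $Q=[0,1]^d$, skip Step 2, and treat every interval as long. In both cases $m\le12c^2q$, and there are $O(c^2)$ powers of two between $q$ and $n$.

Fix a covariate and number the records by it. We bound the failure probability for this covariate by $Cc^{22}e^{-c^2/2}$.

*Step 1: The other covariates.* Call a record *outer* if one of its other coordinates lies outside $[\eta,1-\eta]$. For an interval $I$, let $O(I)$ count its outer records. Let $H(I)$ be the maximum, over boxes, of the absolute sum of $Y$ over the outer records of $I$ in the box. By (4) and Jensen's inequality,

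$$EO(I)\le2d\eta|I|,\qquad EH(I)\le Cd\sqrt{\eta|I|}\le Ce^{-3c^2/2}\sqrt{|I|}. \tag{9}$$

If a box $A$ omits only outer records from $I$, then

$$|S(I\cap A)-S(I)|\le2H(I),\qquad|I\cap A|\ge|I|-O(I). \tag{10}$$

*Step 2: Short intervals.* Call a dyadic interval $I$ bad if $F(I)+H(I)>c_0\sqrt{|I|}$ or $O(I)>|I|/8$. By (3) and (9), Lemma 1 applies for an absolute constant $c_0$ and large $c$.

The range $(0,m]$ contains at least $c^2$ disjoint windows of length $3q$. So, except with probability $e^{-c^2}$, one of them supplies a record $u\le m$ as in Lemma 1. Choose $v$ symmetrically at the other end. Let the side of $Q$ in this coordinate run from record $u$ to record $v$. After doing this for every covariate, $Q$ omits at most $2dm$ records.

By Markov's inequality for uniform order statistics, each side of $Q$ contains $[\eta,1-\eta]$ except with probability $2e^{-c^2}$. Now take a rectangle containing $Q$, with box $A$, and a cut in our coordinate that divides $Q$. Its two sides are $I_1\cap A$ and $I_2\cap A$, for disjoint intervals $I_1\ni u$ and $I_2\ni v$, and (10) applies to both.

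If one of these intervals, $I$, has length at most $q$, it is covered by two good dyadic intervals of length less than $2|I|$. Then $|I\cap A|\ge|I|/2$ and $|z(I\cap A)|\le8c_0$.

*Step 3: Long intervals.* Suppose that $h\le|I_1|<2h$, for a power of two $h\ge q$. Then $I_1$ lies in $W_h=(0,m+2h]\cap(0,n]$, whose length is at most $14c^2h$.

Divide $W_h$ into $O(c^4)$ consecutive cells of length $g=\max\{1,\lfloor h/c^2\rfloor\}$, the last possibly shorter. Require that $H(W_h)\le\sqrt h$ and $O(W_h)\le h/c$. When $g>1$, require also that $F\le3\sqrt h$ on each cell. By (3) and (9), these requirements hold for all $h$, at both ends of the sample, except with probability $Cc^6e^{-c^2}$.

Let $I_1^\circ$ be the union of the cells contained in $I_1$. It is nonempty, and (10) gives

$$|z(I_1\cap A)|\le\big(|z(I_1^\circ)|+8\big)(1-1/c)^{-1/2}. \tag{11}$$

The same holds for a long $I_2$. The sets $I_1^\circ$ and $I_2^\circ$ are disjoint, and they belong to a deterministic list of $O(c^{10})$ intervals.

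For any fixed interval, $Ee^{\lambda z^2/2}\le(1-\lambda)^{-1/2}$ when $0\le\lambda<1$. Taking $\lambda=1-c^{-2}$, two disjoint intervals satisfy
$$P(z^2+z'^2>c^2)\le e^{1/2}c^2e^{-c^2/2},$$
and the same bound holds for one interval alone. Except with probability $Cc^{22}e^{-c^2/2}$, no member or disjoint pair from the list exceeds this level.

By (1), Step 2 and (11), the cut has score at most $c+C$. A union bound over the $d$ covariates completes the proof. ∎

### A.6. The Detection Threshold

*Proof objective:* we show that the relevant scores barely change over boxes that omit few records. We then compare the score of $X$ with those of the cuts.

**Proof of Theorem 4:** Let $k=o(n/d^2)$. A box that omits at most $k$ records omits only records that are among the $k$ most extreme at one of the $2d$ faces. These form a set $D$ with $|D|\le2dk$.

By (4), the sums of $Y$, of $X-\pi$ and of the centered $(X-\pi)Y$ over the omitted records are uniformly $O_P(d\sqrt k)=o_P(\sqrt n)$. Substituting in (2), the signed score of $X$ in all such boxes $A$ equals

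$$\rho\sqrt{|A|}+\Gamma_n+O_P(|\rho|)+o_P(1), \tag{12}$$

uniformly in $A$. Here $\Gamma_n=O_P(1)$ is the centered value of $U$ on the whole sample, divided by $\sqrt{n\pi(1-\pi)}$.

*Part 1.* Put $\omega=(\zeta_n/\sigma-\sqrt{2\log d})/2\to\infty$ and $c=\sqrt{2\log d}+\omega$. Theorem 3 fails with probability at most $Cc^{22}e^{-\omega c/2}\to0$. Its rectangle $Q$ omits at most $k=2dne^{-5c^2}=o(n/d^2)$ records, and $ck/n\to0$.

Since $\zeta_n=\sigma(c+\omega)$, (12) shows that with probability tending to one, every rectangle containing $Q$ has $T_X>\sigma(c+C)$, with the sign of $\rho$. If such a node is not terminal, its best cut has a still higher score, so it does not divide $Q$. One child therefore contains $Q$. Descending from the root, we reach a terminal node that contains $Q$.

*Part 2.* Put $x=\max\{\sqrt{2\log d}-1,\,2\}$. Here $\rho\to0$, so $\Gamma_n$ is approximately normal, with variance bounded above and away from zero. Also $\zeta_n\le x+C$. Hence the event
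$$\mathcal E=\{|\rho\sqrt n+\Gamma_n|\le x-1\}$$
has probability bounded away from zero for large $n$. It depends only on the values of $X$ and $Y$. On $\mathcal E$, (12) gives $T_X(A)\le x-1+o_P(1)$, because $\zeta_nk/n\to0$.

Let $s_{ij}=1$ if record $i$ has $Z_j\le1/2$, and $s_{ij}=-1$ otherwise. By (1), the cut $Z_j\le1/2$ of $A$ has score at least $|\sum_{i\in A}s_{ij}(Y_i-\bar Y_A)|/\sqrt n$. Uniformly in $j$ and $A$, we have $\bar Y_A=O_P(n^{-1/2})$ and $\sum_{i\in A}s_{ij}=o_P(n)$. Applying (4) to $D$ again, the score is at least
$$\Big|\sum_{i=1}^ns_{ij}Y_i\Big|\Big/\sqrt n-o_P(1).$$

Given all values of $X$ and $Y$, these $d$ sums are independent. We have $\sum Y_i^2=n+O_P(\sqrt n)$ and $\sum|Y_i|^3=O_P(n)$. By the Berry–Esseen theorem, each normalized sum exceeds $x$ in absolute value with conditional probability $(2+o_P(1))(1-\Phi(x))-O_P(n^{-1/2})$.

Now $d(1-\Phi(x))$ is bounded away from zero, and $d=o(\sqrt n)$. So, with probability bounded away from zero, $\mathcal E$ occurs and some sum exceeds $x$. Outside an event of vanishing probability, every box omitting at most $k$ records then has $M(A)>T_X(A)$, and none of them is terminal. ∎
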